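# Exact Asymptotic Limits of Tag Population Tracking and Counting: A Per-Slot Information Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tag population estimators are usually analysed with independent slots, although a reader may also reuse seeds, split collisions, decode identifiers and mute known tags. We determine the best performance over all such protocols. The channel is error-free, and the reader decodes a slot completely whenever fewer than $m$ tags reply. For every $m$, we prove that no adaptive protocol collects more Fisher information per slot about the log-intensity of a Poisson population than the amount $c_m$ in one optimally loaded slot. The inequality allows nondecreasing time weights. This yields the exact asymptotic tracking error when the log arrival rate is a Gaussian random walk with small step variance $\sigma^2$, the population is dense, and sojourns have a known law with exponential tails on a time scale $O(1/\sigma)$. A Kalman filter with one bit of tag state attains the limit. For sojourns on a scale $o(1/\sigma)$, no tag state is needed, and the optimal mean square error of the log-population is asymptotic to $\sigma/\sqrt{c_m}$. We also obtain the leading constant of static $(\epsilon,\delta)$ counting, for fixed $\delta$ and populations much larger than $\epsilon^{-2}$, and that of quickest detection of a small known change in arrival rate.

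## I. Introduction

### A. Context and Motivation

An RFID reader estimates the number of tags in its range from the outcomes of reply slots. Yu and Chen [1] treat the time-varying version of this task as a filtering problem. They draw a new seed in each frame, feed the idle-slot frequency to an extended Kalman filter (EKF), and detect abrupt changes with a CUSUM test. Their analysis concerns the stability of this loop. It leaves open how accurately a population can be tracked at all, and whether this architecture reaches that accuracy.

The usual Cramér–Rao calculation does not answer these questions, because it fixes the measurements in advance. A collision hides the number of tags involved, and a reader can return to those tags later. It can also mix parts of many earlier collisions with tags it has never addressed. The resulting likelihood has no product form. A lower bound must cover all these strategies, and in a dynamic system it must also account for when the information is collected.

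### B. Summary of Contributions

Let $m=1$ denote idle/busy feedback, $m=2$ idle/singleton/collision feedback with the singleton decoded, and $m>2$ multi-packet reception. The constants $c_m$ are defined in Sec. III, with $c_1\approx0.648$ and $c_2\approx1.345$. All results assume an error-free channel.

- **Information per slot (Theorem 1).** For Poisson populations and every $m$, we prove a sharp, nonasymptotic, time-weighted bound on the Fisher information of any adaptive protocol.
- **Counting (Theorem 2).** For a population in $[n,2n]$, fixed $\delta$, $\epsilon\to0$ and $n\epsilon^2\to\infty$, the optimal number of slots is asymptotic to $q_\delta^2/(c_m\epsilon^2)$. Here $q_\delta$ is the two-sided normal quantile.
- **Tracking (Theorem 3).** In the dense, slowly drifting model of Sec. VI, we give the asymptotically optimal error in closed form, together with a Kalman filter that attains it.
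- **Detection (Theorem 4).** As false alarms become rare, and then the known rate change becomes small, CUSUM on independent slots is optimal among all protocols.

The main step is an amortised argument. A genie keeps the posterior in product form, and we show that each tag it extracts from an old collision can be charged half a unit of information. That tag occupies one of the $m$ places in the current slot, which lowers the value of the rest of the slot by at least half a unit.

## II. Related Work

### A. Estimation in Static Systems

Estimators based on independent slots include [2]–[5]. The optimal load $1.594$ for independent binary tests goes back to Thompson [6], and particular retesting schemes are studied in [7], [8]. Optimising the load of a single slot is therefore classical. Our contribution is the converse over all protocols.

Chen, Zhou and Yu [9] prove an RFID counting lower bound whose accuracy term is $\Omega(\epsilon^{-2}/\log(1/\epsilon))$. They also identify the two-phase design used in our Algorithm 1. In group testing, Falahatgar *et al.* [10] achieve an accuracy term $O(\epsilon^{-2}\log(1/\delta))$. Bshouty *et al.* [11] prove $\Omega(\epsilon^{-1}\log(1/\delta))$ in a range of parameters and ask whether $\epsilon^{-2}$ is necessary. These bounds do not determine a leading constant.

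Genies and potential functions have been used to bound the throughput of the collision channel, by Molle [12] and by Mikhailov and Tsybakov [13]. We borrow that strategy. Our potential measures conditional variance, and the resulting bound is attained.

### B. Estimation in Dynamic Systems

The closest work is [1]. Xiao *et al.* [14] reuse a seed to estimate arrivals and departures. Difference estimators give large savings in other slowly changing problems [15], so the optimality of independent slots cannot be presumed.

Filters driven by adaptively quantised, conditionally independent measurements are studied in [16], [17], and ours is of this type. Our converse uses the van Trees argument [18], whose use in filtering goes back to Bobrovsky and Zakai [19]. Our detection bound follows Lorden [20] and Lai [21]. In both cases the new input is Theorem 1.

## III. Technical Preliminaries

We use the marking, restriction and strong Markov properties of Poisson processes [22] without further comment.

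### A. Truncated Poisson Counts

Let $N$ be Poisson with mean $a>0$, called the *load*. Table I lists functions of $a$, and primes denote derivatives in $a$.

**Table I: Main notations**

| Symbol | Definition |
|---|---|
| $P_j$ | $\mathbb P(N\ge j)$ |
| $f_j$ | $\mathbb P(N=j-1)=P_j'=P_{j-1}-P_j$, for $j\ge1$ |
| $y_j$ | $E[N-j\mid N\ge j]$ |
| $\nu_j$ | $\operatorname{Var}(N\mid N\ge j)$ |
| $G_j$ | $P_j\nu_j/a$ |
| $I_j$ | $\operatorname{Var}(E[N\mid\min(N,j)])=a-P_j\nu_j$ |

Thus $I_j$ is the Fisher information about $\ln a$ in $\min(N,j)$, and $I_0=0$.

**Lemma 1.** *For $j\ge1$, with the index $j$ suppressed,*

$$G=P-fy=P_{j-1}(y_{j-1}-y)>0,\qquad G'=\frac{fy(1+y)}a, \tag{1}$$

$$I'=1-P-fy^2,\qquad -I''\le P_{j-1}-G, \tag{2}$$

$$I_{j-1}+1-I-I'=\frac{G^2}{P_{j-1}}, \tag{3}$$

$$G\le \tfrac12P_{j-1}\quad\text{if }a\le j. \tag{4}$$

*Proof.* Differentiating $Py=E(N-j)_+$ gives $(Py)'=P$. Differentiating the conditional mean gives $y'=\nu/a$. Hence $G=P-fy$. The other expression for $G$ follows from $P_{j-1}y_{j-1}=P(1+y)$.

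Since $E[N;N\ge j]=aP_{j-1}$,

$$y=a-j+\frac{af}P,\qquad \frac{f'}f=\frac{j-1}a-1=\frac fP-\frac{1+y}a. \tag{5}$$

Substitution in $G'=f-f'y-fy'$ completes (1).

By (1), $y_j$ decreases in $j$. Let $R$ have the law of $N-j$ given $N\ge j$. Then

$$\tfrac12E[R(R-1)]=\sum_{l\ge1}\mathbb P(R\ge l)\,y_{j+l}\le y^2,$$

so $\nu\le y(1+y)$.

Differentiating $I=a(1-G)$ gives the formula for $I'$. Writing $fy^2=(P-G)y$ and differentiating again gives

$$-I''=f(1+y)-\frac{fy}a\big(y(1+y)-\nu\big)\le f(1+y)=P_{j-1}-G.$$

Next, split the event $N\ge j-1$ into $N=j-1$ and $N\ge j$. The variance decomposition gives $I-I_{j-1}=fP(1+y)^2/(P+f)$. The left side of (3) is therefore

$$P+fy^2-\frac{fP(1+y)^2}{P+f}=\frac{(P-fy)^2}{P+f}.$$

Finally, if $a\le j$, then (5) gives $y\le af/P$. Thus $G\le Py(1+y)/a\le f(1+y)=P_{j-1}-G$, which is (4). ∎

**Lemma 2.** *For each $j\ge1$, the derivative $I_j'$ changes sign exactly once, from positive to negative, at a point $a_j$. Moreover, $a_j\le j+1$ and $a_j\le a_{j+1}$.*

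*Proof.* By (2), $I_j'>0$ exactly when

$$y_j^2<\frac{1-P_j}{f_j}=\sum_{l=0}^{j-1}\frac{(j-1)!}{(j-1-l)!}\,a^{-l}.$$

The left side increases strictly from zero in $a$ and decreases in $j$. The right side is nonincreasing in $a$ and increasing in $j$. It remains to show that $I_j'(j+1)<0$.

At $a=j+1$, (5) gives $y=1+af/P$. For $j=1$ we have $f=1-P$ and $y>1$, which suffices. For $j\ge2$ we have $f=\frac j{j+1}e^{-a}a^a/a!$, and Stirling's bound yields

$$Pfy^2\ge4af^2\ge\frac{16}9\cdot\frac{e^{-1/18}}{2\pi}>\frac14\ge P(1-P).\qquad∎$$

We define

$$c_j=I_j(a_j),\qquad \Phi_j(a)=I_j(\min(a,a_j)),\qquad c_0=\Phi_0=0.$$

Each $\Phi_j$ is continuously differentiable, with $\Phi_j(0)=0$ and $I_j\le\Phi_j\le c_j$.

### B. The CUSUM Test

We use the following theorem of Lorden [20]. Suppose independent observations change law from $p_0$ to $p_1$, with $0<D_{\rm KL}(p_1\|p_0)<\infty$. The likelihood-ratio CUSUM test with threshold $\ln L$ has mean time to false alarm at least $L$. Its worst-case mean delay is at most $(1+o(1))\ln L/D_{\rm KL}(p_1\|p_0)$ as $L\to\infty$.

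## IV. System Model and Problem Formulation

### A. System Model

A tag is represented by its *description*. This consists of an ID in $[0,1)$, independent private random bits and, in a dynamic system, its arrival slot and sojourn time.

In slot $t$, the reader chooses a measurable set $Q_t$ of descriptions of tags present in that slot. The choice may depend measurably on all earlier observations and on the reader's own random bits. All tags in $Q_t$ reply. If there are fewer than $m$, the reader learns their full descriptions. Otherwise it learns only that there are at least $m$.

The *transcript* $O$ consists of the observations and the reader's random bits. A *protocol* specifies the sets $Q_t$ and an output computed from $O$.

Commands have unrestricted length, and tags may remember every command they hear: given the commands, the description of a tag determines whether it replies. The model thus includes framed ALOHA with any seed schedule, tree splitting, polling and muting. Our algorithms use only

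$$Y_t=\min(\text{number of replies in slot }t,\ m).$$

### B. Estimation Problems

*Counting.* Let $T^*(\epsilon,\delta,n)$ be the least number of slots with which some protocol achieves $\mathbb P(|\hat z-z|\le\epsilon z)\ge1-\delta$ for every fixed set of $z\in[n,2n]$ IDs.

*Tracking.* If $z_t$ tags are present in slot $t$, an estimate based on slots $1,\dots,t$ has error

$$\mathcal E_t=E\big(\ln\hat z_t-\ln(1+z_t)\big)^2.$$

*Detection.* The arrival rate changes at an unknown slot $\kappa\ge1$. An alarm time $\tau$ must satisfy $E_\infty\tau\ge L$ when there is no change. Its delay is $W=\sup_\kappa E_\kappa[\tau-\kappa+1\mid\tau\ge\kappa]$.

Throughout, $m$ is fixed and $c=c_m$.

## V. Tag Population Estimation: Static Systems

### A. Measurement Model

For $N$ Poisson with mean $a_m$, define the normalised score

$$\xi(k)=\frac{E[N\mid\min(N,m)=k]-a_m}{c},\qquad k=0,\dots,m.$$

Let $F(x)$ and $v(x)$ be the mean and variance of $\xi(\min(N,m))$ when the load is changed to $a_me^x$. Both functions are bounded and have bounded first and second derivatives. Since $\xi$ is strictly increasing, so is $F$. The definition of $c$ gives

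$$F(0)=0,\qquad F'(0)=1,\qquad v(0)=1/c. \tag{6}$$

### B. Estimation Algorithm

**Algorithm 1 (static counting).** Tags decide independently in every slot.

1. Run $\lceil1/\epsilon\rceil$ slots with reply probability $1/n$. Let $\tilde z$ be $-n\ln(\text{idle fraction})$, clipped to $[n,2n]$.
2. Run $T$ slots with reply probability $a_m/\tilde z$. Let $\bar\xi$ be the average of $\xi(Y_t)$ over these slots.
3. Output $\hat z=\tilde z\exp(F^{-1}(\bar\xi))$, or $\tilde z$ if the inverse is undefined.

## VI. Tag Population Estimation: Dynamic Systems

### A. System Dynamics

Let $(\theta_s)_{s\in\mathbb Z}$ have $\theta_0=0$ and independent increments $w_s=\theta_s-\theta_{s-1}\sim\mathcal N(0,\sigma^2)$. Given $\theta$, the numbers of arrivals in different slots are independent and Poisson, with mean $\lambda e^{\theta_s}$ in slot $s$. Each tag independently receives a uniform ID and a sojourn $D\ge1$, and is present in slots $s,\dots,s+D-1$. The reader knows $\lambda$, $\sigma$ and the law of $D$.

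Put $g_j=\mathbb P(D>j)/ED$ for $j\ge0$. This nonincreasing probability vector is the equilibrium law of a tag's age. Let $A,A'$ be independent with law $g$. We assume that, for a fixed constant $B$ and some time scale $\ell$,

$$Ee^{A/\ell}\le2,\qquad \sigma\ell\le B. \tag{7}$$

Subject to (7), the sojourn law is arbitrary and may depend on $\sigma$.

### B. Estimation Algorithm

Let $r\in(0,1)$ solve $(1-r)^2=c\sigma^2r$. Then $K=1-r\sim\sigma\sqrt c$ is the steady-state Kalman gain for measurement variance $1/c$. Define

$$h_j=\frac K{c(1+r)}\sum_{i\ge0}g_i\big(r^{|i-j|}+r^{i+j+1}\big),$$

$$V=\sum_{j\ge0}g_jh_j=\frac K{c(1+r)}\,E\big[r^{|A-A'|}+r^{A+A'+1}\big]. \tag{8}$$

The filter has two modes. In *newcomer mode*, only tags that arrived in the current slot are eligible to reply, and $\lambda'=\lambda$. This needs one bit of tag state. In *stateless mode*, all present tags are eligible, and $\lambda'=\lambda ED$.

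**Algorithm 2 (tracking).** Set $\hat\theta_1=0$. In slot $t\ge1$:

1. Each eligible tag replies independently with probability $\min\{1,a_m/(\lambda'e^{\hat\theta_t})\}$.
2. Set $\tilde\theta_t=\hat\theta_t+\xi(Y_t)$ and $\hat\theta_{t+1}=\hat\theta_t+K\xi(Y_t)$.
3. In newcomer mode, output $\ln\hat z_t=\ln(\lambda ED)+c\sum_{j=0}^{t-1}h_j\tilde\theta_{t-j}$. In stateless mode, output $\ln\hat z_t=\ln(\lambda ED)+\hat\theta_{t+1}$.

For $m=1$, stateless mode is a slot-by-slot, logarithmic version of the EKF in [1], run at load $a_1$ instead of load $1$.

### C. Detecting a Change in Arrival Rate

For detection, we replace the random walk by a single jump. Arrivals have mean $\lambda\ge a_m$ per slot before $\kappa$, and mean $\gamma\lambda$ from $\kappa$ on. The values $\lambda$ and $\gamma\ne1$ are known, and $ED<\infty$.

**Algorithm 3 (detection).** In each slot, let each newcomer reply with probability $a_m/\lambda$. Apply the likelihood-ratio CUSUM test with threshold $\ln L$ to $(Y_t)$.

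## VII. Performance Analysis

### A. Information per Slot

**Theorem 1.** *Let the tags form a Poisson process $\Pi$ with finite intensity measure $\mu$, whose ID marginal has no atoms. Finitely many further tags, known in advance, may be present. Let $h\ge0$ be a bounded function of the description, and put $S=\sum_{x\in\Pi}h(x)$. Let $0\le H_1\le\dots\le H_T$ be constants. Every $T$-slot protocol for which $h\le H_t$ on $Q_t$ satisfies*

$$\operatorname{Var}\big(E[S\mid O]\big)\le c_m\sum_{t=1}^TH_t^2\,\mathbb P(Q_t\ne\emptyset). \tag{9}$$

**Remark.** The left side is the Fisher information of the transcript in the family of intensities $e^{\alpha h}\mu$, at $\alpha=0$. For $h\equiv1$ it is at most $c_mT$. Disjoint queries of load $a_m$ give equality whenever $\mu$ has total mass at least $a_mT$.

The proof rests on two lemmas.

**Lemma 3.** *For all $j\ge1$ and $a>0$,*

$$\Phi_{j-1}(a)+1-\Phi_j(a)-\Phi_j'(a)\le\tfrac12P_{j-1}(a). \tag{10}$$

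*In particular, $c_j\ge c_{j-1}+\frac12$.*

*Proof.* By Lemma 2, the left side is constant for $a\ge a_j$, while the right side is nondecreasing. We may therefore assume $a\le a_j$.

For $j=1$, (3) shows that the left side equals $G_1(a)^2$. Since $a\le2$ and $G_1$ is increasing, this is at most $(1-2/(e^2-1))^2<1/2$.

For $j\ge2$, put $b=\min(a,a_{j-1})\le j$, $u=I_j'$ and $d=u(b)-u(a)$. By (3) at $b$, the left side of (10) equals

$$d-\int_b^au+\frac{G_j(b)^2}{P_{j-1}(b)}. \tag{11}$$

Both $P_{j-1}$ and $G_j$ are increasing. Hence (2) gives, on $[b,a]$,

$$u\ge0,\qquad -u'\le M:=P_{j-1}(a)-G_j(b),$$

where $M>0$. If $d\ge0$, then

$$\int_b^au\ge\frac1M\int_b^au\,(-u')=\frac{u(b)^2-u(a)^2}{2M}\ge\frac{d^2}{2M},$$

so $d-\int_b^au\le M/2$. This last bound is immediate if $d<0$. By (4), the last term of (11) is at most $G_j(b)/2$. Adding the two bounds proves (10). Taking $a=a_j$ gives the final assertion. ∎

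A *block of type $(j,a)$* is a region of intensity mass $a$ on which the process is Poisson, conditioned to contain at least $j$ tags. To *scan* a subset of a block is to reveal its contents in increasing order of ID. Define the potential

$$X_j(a)=\frac{\Phi_j(a)-I_j(a)}{P_j(a)}\ge0,\qquad X_0=0.$$

**Lemma 4.** *Scan a subset of a block of type $(j,a)$, up to any stopping time no later than the $j$th tag. Suppose $k$ tags are found, and the unscanned part of the block has mass $\tilde a$. That part is a block of type $(j-k,\tilde a)$, and*

$$E\big[\nu_j(a)-\nu_{j-k}(\tilde a)+X_{j-k}(\tilde a)-X_j(a)\big]\le\tfrac12Ek. \tag{12}$$

*Proof.* The first claim is the strong Markov property.

For the second, start with the unconditioned Poisson law. Let $k_x$ be the number of tags in the first $x$ units of scanned mass, and consider

$$Z_x=(a-x)-\Phi_{j-k_x}(a-x)+\tfrac12k_xP_{j-k_x}(a-x).$$

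While $i=j-k_x\ge1$, the identity $P_i'=P_{i-1}-P_i$ shows that $Z$ has drift

$$-1+\Phi_i'+\Phi_i-\Phi_{i-1}+\tfrac12P_{i-1},$$

evaluated at $a-x$. This is nonnegative by Lemma 3, so the stopped process is a bounded submartingale.

By definition, $a-\Phi_i(a)=P_i(a)(\nu_i(a)-X_i(a))$. Conditioning the block to contain at least $j$ tags multiplies the law of the stopped scan by $P_{j-k}(\tilde a)/P_j(a)$. Where this factor vanishes, so does the stopped value of $Z$. Optional stopping therefore gives, under the conditioned law,

$$E\big[\nu_{j-k}(\tilde a)-X_{j-k}(\tilde a)+\tfrac12k\big]\ge\nu_j(a)-X_j(a).\qquad∎$$

*Proof of Theorem 1.* Condition on the reader's random bits. We construct a genie whose *record* determines the transcript.

The genie maintains a weight function, initially $h$. It also maintains a partition of the description space into an *open* region, finitely many blocks, and a *fresh* region. Initially everything is fresh. The following invariants hold.

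- The contents of the open region belong to the record.
- Given the record, the blocks and the fresh region are independent, and the fresh region carries an unconditioned Poisson process.
- A block created in slot $s$ has constant weight $H_s$.

Let $\bar S$ be the sum of the current weights of the points of $\Pi$. Put

$$\mathcal M=E[\bar S\mid\text{record}],\qquad U=\sum_{\text{blocks}}(\text{weight})^2X_j(a).$$

The *cost* of an operation is the conditional expectation of $(\Delta\mathcal M)^2+\Delta U$.

In slot $t$ the genie performs the following steps. It stops as soon as it has counted at least $m$ tags in $Q_t$.

**Step 1: known tags.** Count the tags in $Q_t$ that are already known. This costs nothing.

**Step 2: old blocks.** Scan the intersections of the blocks with $Q_t$, one after another, and open the scanned parts. If the index $j$ of a block falls to zero, its remainder becomes fresh and the genie moves to the next block.

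By the law of total variance, the cost of one scan is the squared block weight times the left side of (12). Block weights are at most $H_t$. If $k$ tags are found in this step altogether, its expected cost is at most $H_t^2Ek/2$.

**Step 3: rounding the weights.** If this step is reached, every part of $Q_t$ that is not open is fresh. Its weights are at most $H_t$, by the hypothesis and the monotonicity of $(H_s)$.

Append a new independent uniform coordinate to every description. On the fresh part of $Q_t$, use this coordinate to replace a weight $w$ by $H_t$ with probability $w/H_t$, and by zero otherwise. If $H_t=0$, these weights stay zero. Open the part of $Q_t$ that now has weight zero, and count its tags.

Rounding preserves the integral of the weight over the fresh region. The opened tags have weight zero and are independent of the others. Hence neither $\mathcal M$ nor $U$ changes.

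**Step 4: one fresh query.** The remaining part of $Q_t$ has constant weight $H_t$ and some mass $a$. Let $j\ge1$ be the number of tags still needed to reach $m$, so that $j\le m-k$. If this part contains fewer than $j$ tags, open it. Otherwise make it a block of type $(j,a)$. By Lemma 3, the cost is

$$H_t^2\big(I_j(a)+P_j(a)X_j(a)\big)=H_t^2\Phi_j(a)\le H_t^2c_j\le H_t^2\big(c_m-\tfrac12k\big).$$

If Step 4 is not reached, its cost is zero and the final bound still holds, since $k\le m\le2c_m$.

The steps preserve the invariants. They either establish that $Q_t$ contains at least $m$ tags or reveal all its tags, so they determine the reader's observation. The terms in $k$ cancel between Steps 2 and 4. A nonempty query therefore has expected cost at most $c_mH_t^2$, and an empty query has none.

The process $\mathcal M$ is a martingale, while $U$ starts at zero and stays nonnegative. Summing the costs bounds $\operatorname{Var}(\mathcal M_{\rm final})$ by the right side of (9).

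Finally, each rounding preserves the conditional mean of $\bar S$ given $\Pi$ and the previously appended coordinates. Thus $E[\bar S_{\rm final}\mid\Pi]=S$. The transcript is a function of $\Pi$, and also a function of the record, so

$$E[S\mid O]=E[\bar S_{\rm final}\mid O]=E[\mathcal M_{\rm final}\mid O].$$

Jensen's inequality completes the proof. ∎

### B. Static Case

Write $\Gamma(x)=\mathbb P(|\mathcal N(0,1)|\le x)$, and define $q_\delta$ by $\Gamma(q_\delta)=1-\delta$.

**Theorem 2.** *Fix $m\ge1$ and $\delta\in(0,1)$. If $\epsilon\to0$ and $n\epsilon^2\to\infty$, then*

$$T^*(\epsilon,\delta,n)=(1+o(1))\,\frac{q_\delta^2}{c_m\epsilon^2}.$$

*Algorithm 1 attains this value.*

We first turn the information bound into a bound on the curvature of the likelihood.

**Lemma 5.** *In the setting of Theorem 1, let the intensity be $\beta\mu$, and run the genie with $h\equiv H_t\equiv1$. Let $\mathcal L(\beta)$ be the log-likelihood of its record, and let $N_Q$ be the number of nonempty queries. Then $E_\beta\mathcal L'(\beta)=0$, $\mathcal L$ is concave, and for $0<\eta<1$,*

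$$E_\beta\sup_{|\tilde\beta/\beta-1|\le\eta}\big(-\beta^2\mathcal L''(\tilde\beta)\big)\le(c+\omega(\eta))\,E_\beta N_Q.$$

*Here $\omega$ depends only on $m$, and $\omega(\eta)\to0$ as $\eta\to0$.*

*Proof.* The genie's rules do not depend on $\beta$. With $z=|\Pi|$, the likelihood of $\Pi$ is proportional to $\beta^ze^{-\beta|\mu|}$. Conditioning on the record and differentiating gives

$$\beta\mathcal L'(\beta)=E_\beta[z\mid\text{record}]-E_\beta z,$$

$$-\beta^2\mathcal L''(\beta)=E_\beta[z\mid\text{record}]-\operatorname{Var}_\beta(z\mid\text{record})=n_0+\sum_{\text{blocks}}\psi_j(\beta a). \tag{13}$$

Here $n_0$ counts the points of $\Pi$ in the open region, $a$ is the $\mu$-mass of a block, and

$$\psi_j(a)=j+y_j-\nu_j=af_j(1+y_j)/P_j\ge0.$$

Since $E_\beta z=\operatorname{Var}_\beta z$, the mean of (13) is $\operatorname{Var}_\beta(\mathcal M_{\rm final})$. The proof of Theorem 1 bounds this by $cE_\beta N_Q$.

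Each $\psi_j$ tends to $j$ at zero and to zero at infinity, so it is uniformly continuous in $\ln a$. There are at most $N_Q$ blocks, all with $j\le m$. Replacing $\beta$ by $\tilde\beta$ therefore changes (13) by at most $\omega_0(\eta)N_Q$, where $\omega_0(\eta)\to0$. The bound $\beta^2/\tilde\beta^2\le(1-\eta)^{-2}$ finishes the proof. ∎

*Proof of Theorem 2.* **Lower bound.** Consider a valid $T$-slot protocol, and fix $\eta\in(0,1/4)$. Draw $\beta$ uniformly from $[1,1+\eta]$, and then draw a Poisson population with mean $3n\beta/2$ and uniform IDs.

With probability tending to one, the population size lies in $[n,2n]$. Its relative deviation from its mean is $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\epsilon)$. Hence $\hat\beta=2\hat z/(3n)$ satisfies

$$\mathbb P(|\hat\beta-\beta|\le\epsilon')\ge1-\delta-o(1),\qquad \epsilon'=(1+2\eta)\epsilon. \tag{14}$$

Put $J=\eta/\epsilon'^2+\sup_{[1,1+\eta]}(-\mathcal L'')$. Lemma 5 gives $EJ\le\eta/\epsilon'^2+(c+\omega(\eta))T$.

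Let $R=\epsilon^{-1/2}$, and suppose first that $[\hat\beta-R\epsilon',\hat\beta+R\epsilon']\subset[1,1+\eta]$. On this interval, the posterior density at $\hat\beta+x$ given the record has the form $e^{-Jx^2/2}e^{\phi(x)}$ with $\phi$ convex. The function $e^{\phi(x)}+e^{\phi(-x)}$ is even and convex, and hence nondecreasing in $|x|$. Therefore

$$\mathbb P(|\hat\beta-\beta|\le\epsilon'\mid\text{record})\le\frac{\Gamma(\epsilon'\sqrt J)}{\Gamma(R\epsilon'\sqrt J)}\le\frac{\Gamma(\epsilon'\sqrt J)}{\Gamma(R\sqrt\eta)}.$$

If the interval is not contained in $[1,1+\eta]$, the event in (14) forces $\beta$ to lie within $(R+1)\epsilon'$ of an endpoint. This has probability $o(1)$. Since $x\mapsto\Gamma(\sqrt x)$ is concave and increasing,

$$1-\delta\le\Gamma\Big(\sqrt{\eta+(c+\omega(\eta))T\epsilon'^2}\Big)+o(1).$$

Letting $\epsilon\to0$ and then $\eta\to0$ gives $\liminf cT\epsilon^2\ge q_\delta^2$.

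**Upper bound.** Run Algorithm 1 with $T=\lceil(1+\eta)q_\delta^2/(c\epsilon^2)\rceil$. Each binomial reply count is within total variation $O(1/n)$ of the Poisson count with the same mean. The number of slots is $o(n)$, so we may replace all counts by Poisson counts.

The first phase gives $\tilde z/z\to1$ in probability. By (6), the central limit theorem for bounded variables and the delta method, $\sqrt{cT}(\hat z/z-1)$ is asymptotically standard normal, uniformly over $z\in[n,2n]$. The success probability tends to $\Gamma(q_\delta\sqrt{1+\eta})>1-\delta$. Since $\eta>0$ is arbitrary, the result follows. ∎

### C. Dynamic Case

**Theorem 3.** *Fix $m$ and $B$, and consider the model of Sec. VI-A under condition (7). With $V$ given by (8), the following hold as $\sigma\to0$.*

1. *Every family of protocols satisfies*
$$\liminf_{t\to\infty}\liminf_{\lambda\to\infty}\mathcal E_t\ge(1-o(1))V.$$
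2. *Algorithm 2 in newcomer mode satisfies*
$$\limsup_{t\to\infty}\limsup_{\lambda\to\infty}\mathcal E_t\le(1+o(1))V.$$
3. *If $\sigma\ell\to0$, then $V\sim\sigma/\sqrt{c_m}$, and stateless mode also satisfies the bound in part 2.*

**Remark.** The converse allows biased estimators, decoded IDs and unlimited tag memory. The matching algorithm needs no IDs, and in newcomer mode each tag replies at most once.

We use three lemmas. Below, $\sigma$ is sufficiently small, and constants depend only on $m$ and $B$. Define

$$\Psi_t=\ln\sum_{j\ge0}g_je^{\theta_{t-j}},\qquad\Lambda_t=\sum_{j\ge0}g_j\theta_{t-j}.$$

**Lemma 6.** *The sequence $(h_j)$ is positive, nonincreasing and exponentially decaying. Moreover,*

$$c\sum_jh_j=1,\qquad\sum_{j\le i}(g_j-ch_j)=\frac{h_i-h_{i+1}}{\sigma^2}, \tag{15}$$

$$V=c\sum_jh_j^2+\sigma^{-2}\sum_j(h_j-h_{j+1})^2=\Theta(\sigma). \tag{16}$$

*Proof.* Positivity is clear, and exponential decay follows from (7). Using $r+r^{-1}-2=c\sigma^2$, direct substitution gives

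$$ch_j+\sigma^{-2}(2h_j-h_{j-1}-h_{j+1})=g_j\quad(j\ge0),\qquad h_{-1}=h_0.$$

Summing gives (15). Multiplying by $h_j$ and summing by parts gives the identity in (16).

The differences $h_j-h_{j+1}$ satisfy the same recurrence with right side $g_j-g_{j+1}\ge0$. They vanish at $j=-1$ and tend to zero. At a negative minimum the left side would be negative, so the differences are nonnegative.

Finally, $EA\le\ell\le B/\sigma$. By Jensen's inequality, the expectation in (8) lies between $r^{2B/\sigma+1}$ and $2$. Hence $V=\Theta(\sigma)$. ∎

**Lemma 7.** *We have $\|\Psi_t-\Lambda_t\|_2=O(\sigma)$, uniformly in $t$. For fixed $t$ and $\sigma$,*

$$\|\ln(1+z_t)-\ln(\lambda ED)-\Psi_t\|_2\to0\quad\text{as }\lambda\to\infty.$$

*Proof.* Put $x_j=\theta_{t-j}-\theta_t\sim\mathcal N(0,\sigma^2j)$. Jensen's inequality and $\ln x\le x-1$ give

$$0\le\Psi_t-\Lambda_t\le\sum_jg_j(e^{x_j}-1-x_j).$$

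The $L^2$ norm of the $j$th bracket is at most $C\sigma^2je^{2\sigma^2j}$. By (7), the sum has norm $O(\sigma^2\ell)=O(\sigma)$.

Given $\theta$, the count $z_t$ is Poisson with mean $\lambda ED\,e^{\Psi_t}$. For $N$ Poisson with mean $a$, the quantity $E(\ln(1+N)-\ln a)^2$ tends to zero as $a\to\infty$. It is also at most $C(1+\min(0,\ln a)^2)$. Since $\Psi_t\in L^2$, dominated convergence applies. ∎

For fixed $t$, the variables $\hat\theta_1,\dots,\hat\theta_{t+1}$ are bounded independently of $\lambda$. Thus the reply probabilities are not truncated when $\lambda$ is large. Put $e_t=\theta_t-\hat\theta_t$. Put $d_t=0$ in newcomer mode and $d_t=\Psi_t-\theta_t$ in stateless mode.

In the *limiting system*, given $\theta$ and earlier observations, the reply count in slot $t$ is Poisson with mean $a_m\exp(e_t+d_t)$. In newcomer mode this is exact for large $\lambda$. In stateless mode, the conditional law of $(Y_1,\dots,Y_t)$ given $\theta$ converges to it. Indeed, $z_s/(\lambda ED)\to e^{\Psi_s}$ in probability, and the replies are binomial with new random choices in each slot. By Lemma 7 and dominated convergence, it suffices to analyse Algorithm 2 in the limiting system.

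**Lemma 8.** *In the limiting system, $\sup_t\|e_t+d_t\|_4=O(\sqrt\sigma)$ in newcomer mode. The same holds in stateless mode if $\sigma\ell\le1/2$.*

*Proof.* Write $u_t=e_t/\sqrt\sigma$ and $b_t=d_t/\sqrt\sigma$. In stateless mode, convexity gives $e^{\pm2b_t}\le\sum_jg_je^{\pm2x_j/\sqrt\sigma}$. In both modes, therefore, $Ee^{2|b_t|}\le4$ by (7).

Condition on $(\theta_s)_{s\le t}$ and $(Y_s)_{s<t}$. We have $e_{t+1}=e_t-K\xi(Y_t)+w_{t+1}$, with $\xi$ bounded and $K=\Theta(\sigma)$. Taylor's formula bounds the conditional mean of $\cosh u_{t+1}$ by

$$e^{\sigma/2}\Big[(1+C\sigma)\cosh u_t-\frac K{\sqrt\sigma}F\big(\sqrt\sigma(u_t+b_t)\big)\sinh u_t\Big]. \tag{17}$$

Fix a large constant $M\ge1$ and distinguish two cases.

- *Case 1: $|u_t|\ge M+|b_t|$.* By (6) and monotonicity, the value of $F$ has the sign of $u_t$ and magnitude at least $M\sqrt\sigma/2$. Also $|\sinh u_t|\ge\frac12\cosh u_t$. For $M$ large enough, (17) is at most $(1-\sigma)\cosh u_t$.
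- *Case 2: $|u_t|<M+|b_t|$.* Since $F$ is Lipschitz and $F(0)=0$, (17) is at most $(1-\sigma)\cosh u_t+C'\sigma e^{2|b_t|}$.

Consequently,

$$E\cosh u_{t+1}\le(1-\sigma)E\cosh u_t+4C'\sigma.$$

As $E\cosh u_1=e^{\sigma/2}$, these expectations are bounded uniformly in $t$ and $\sigma$. The fourth moments of $u_t$ and $b_t$ are therefore bounded. ∎

*Proof of Theorem 3.* **Part 1.** Fix $t$ and $\lambda$, and put $\tilde h_j=(h_j-h_t)_+$. Let $\Pi$ consist of the tags present in at least one of the slots $1,\dots,t$. Given $\theta$, it is Poisson with almost surely finite intensity.

Give weight $\tilde h_{t-s}$ to a tag that arrives in slot $s$, and let $S$ be the total weight. A query in slot $s$ contains only tags that have arrived by then. By Lemma 6, their weights are at most $H_s=\tilde h_{t-s}$, and $H_s$ is nondecreasing in $s$. Theorem 1 gives

$$\operatorname{Var}\big(E[S\mid\theta,O]\,\big|\,\theta\big)\le c\sum_j\tilde h_j^2. \tag{18}$$

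Define

$$\Xi=S-E[S\mid\theta]-\sigma^{-2}\sum_{s=1}^tw_s(\tilde h_{t-s}-\tilde h_{t-s+1}).$$

Let $\varphi$ be a bounded function of $\Pi$. The derivative of $E[\varphi\mid\theta]$ along the shift $\theta_s\mapsto\theta_s+\alpha\tilde h_{t-s}$ is $\operatorname{Cov}(\varphi,S\mid\theta)$. Gaussian integration by parts then gives $E[\varphi\,\Xi]=0$. Hence $E[\Xi\mid\Pi]=0$, and so $E[\Xi\mid O]=0$.

A direct covariance calculation gives $E[\Lambda_t\Xi]=-\sum_jg_j\tilde h_j$. Every square-integrable estimator $\hat\Lambda(O)$ therefore satisfies

$$E\big[(\hat\Lambda-\Lambda_t)\,E[\Xi\mid\theta,O]\big]=\sum_jg_j\tilde h_j\ge V-h_t.$$

The Poisson and Gaussian parts of $E[\Xi\mid\theta,O]$ are orthogonal. By (18) and (16),

$$E\big(E[\Xi\mid\theta,O]\big)^2\le c\sum_j\tilde h_j^2+\sigma^{-2}\sum_j(\tilde h_j-\tilde h_{j+1})^2\le V.$$

The Cauchy–Schwarz inequality yields $\|\hat\Lambda-\Lambda_t\|_2\ge(V-h_t)/\sqrt V$. This is trivially true if $\hat\Lambda\notin L^2$.

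Apply the bound to $\hat\Lambda=\ln\hat z_t-\ln(\lambda ED)$. By Lemma 7 and $h_t\to0$, the iterated lower limit of $\sqrt{\mathcal E_t}$ is at least $\sqrt V-O(\sigma)$. Part 1 follows because $V=\Theta(\sigma)$.

**Part 2.** In the limiting system, write

$$\tilde\theta_t=\theta_t+d_t+n_t+\zeta_t,$$

where $n_t=\xi(Y_t)-F(e_t+d_t)$ and $\zeta_t=F(e_t+d_t)-(e_t+d_t)$. By (6), $|F(x)-x|\le Cx^2$ and $|v(x)-1/c|\le C|x|$. Lemma 8 gives, uniformly in $t$,

$$\|\zeta_t\|_2=O(\sigma),\qquad En_t^2=1/c+O(\sqrt\sigma).$$

Given the whole path $\theta$, the $n_t$ are martingale differences. They are thus orthogonal to each other and to all $w_s$. Using (15),

$$\begin{aligned}c\sum_{j<t}h_j\tilde\theta_{t-j}-\Lambda_t={}&-\sigma^{-2}\sum_{i\ge0}(h_i-h_{i+1})w_{t-i}+c\sum_{j<t}h_jn_{t-j}\\&+c\sum_{j<t}h_j(d_{t-j}+\zeta_{t-j})-c\sum_{j\ge t}h_j\theta_{t-j}.\end{aligned} \tag{19}$$

By (16), the first two terms together have mean square at most $(1+O(\sqrt\sigma))V$. The third has $L^2$ norm at most $\sup_s\|d_s\|_2+O(\sigma)$. The fourth tends to zero in $L^2$ as $t\to\infty$. In newcomer mode $d_s=0$, and Lemma 7 completes part 2.

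**Part 3.** If $\sigma\ell\to0$, then $KA\to0$ in probability, and (8) gives $V\sim K/c\sim\sigma/\sqrt c$.

The filter recursion gives $\hat\theta_{t+1}=\sum_{j<t}Kr^j\tilde\theta_{t-j}$. For the age law concentrated at zero, we have $ch_j=Kr^j$, $\Lambda_t=\theta_t$ and $V=K/c$. Applying (19) with these coefficients gives

$$\limsup_{t\to\infty}\|\hat\theta_{t+1}-\Psi_t\|_2\le(1+o(1))\sqrt{K/c}+2\sup_s\|d_s\|_2.$$

By Lemma 7, $\|d_s\|_2\le\sigma\sqrt{EA}+O(\sigma)=o(\sqrt\sigma)$. This proves part 3. ∎

### D. Change Detection

**Theorem 4.** *In the model of Sec. VI-C, let $W^*(L,\gamma)$ be the infimum of the delay over all protocols with $E_\infty\tau\ge L$. As $\gamma\to1$, both $\liminf_{L\to\infty}W^*/\ln L$ and $\limsup_{L\to\infty}W^*/\ln L$ equal*

$$\frac{2+o(1)}{c_m(\gamma-1)^2}.$$

*Algorithm 3 attains this value.*

*Proof.* Algorithm 3 has independent observations whose load changes from $a_m$ to $\gamma a_m$. Their divergence is $(c/2+o(1))(\gamma-1)^2$, so Lorden's theorem gives the upper bound.

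For the converse, put $b=\lceil\ln^2L\rceil$. Some $\kappa\in\{1,1+b,1+2b,\dots\}$ satisfies

$$\mathbb P_\infty(\tau<\kappa+b\mid\tau\ge\kappa)\le b/L,$$

since otherwise $E_\infty\tau<L$. Work conditionally on $\tau\ge\kappa$.

The reader's random bits and the tags that arrived before $\kappa$ have the same law with and without the change. They are also independent of later arrivals, so we may treat them as known. Run the genie on slots $\kappa,\dots,\kappa+b-1$, with empty queries after the alarm. Under the change, $EN_Q\le W$.

Normalise the post-change intensity to $\beta=1$. Taylor's formula and Lemma 5 bound the divergence between the two laws of the record by

$$E\big[\mathcal L(1)-\mathcal L(1/\gamma)\big]\le\tfrac12(1/\gamma-1)^2\big(c+\omega(|1/\gamma-1|)\big)W.$$

Under the change, the event $\tau<\kappa+b$ has probability at least $1-W/b$, by Markov's inequality. By data processing, the same divergence is therefore at least $(1-W/b)\ln(L/b)-\ln2$. Comparing the two bounds and letting $L\to\infty$, then $\gamma\to1$, proves the claim. ∎

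## VIII. Numerical Analysis

Table II evaluates the constants by solving $1-P_m=f_my_m^2$. No proof depends on these values.

**Table II: Optimal loads and limiting constants**

| $m$ | Load $a_m$ | Information $c_m$ | Counting, $1/c_m$ | Tracking, $1/\sqrt{c_m}$ |
|---|---|---|---|---|
| 1 | 1.59 | 0.648 | 1.544 | 1.243 |
| 2 | 2.45 | 1.345 | 0.744 | 0.862 |
| 3 | 3.30 | 2.071 | 0.483 | 0.695 |
| 4 | 4.16 | 2.817 | 0.355 | 0.596 |

We note three consequences. First, the idle/busy measurement at load $1$ used in [1] carries information $1/(e-1)\approx0.582$. This is about 90% of the most that any idle/busy protocol can collect per slot from a Poisson population.

Second, for $\epsilon=0.01$ and $\delta=0.05$, the leading term in Theorem 2 is about 59,300 slots with idle/busy feedback and 28,600 with singleton detection. Decoding the singleton's ID does not improve this leading term.

Third, for geometric sojourns with mean $1/(\rho K)$ and fixed $\rho>0$, formula (8) becomes

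$$V\sim\frac\sigma{\sqrt{c_m}}\cdot\frac{\rho(2\rho+1)}{2(\rho+1)^2}.$$

As $\rho\to\infty$, this approaches the short-sojourn value. As $\rho\to0$, it is asymptotic to $1/(2c_mED)$, the variance of static counting over two mean sojourn times.

## IX. Conclusion

For every receiver order $m$, adaptive interrogation of a Poisson population yields at most $c_m$ units of Fisher information per slot, and this bound persists under nondecreasing time weights. In the asymptotic regimes studied here, it determines the leading constants of counting, tracking and small-change detection. Independent replies at load $a_m$, processed by a two-phase estimator, a Kalman filter or a CUSUM test, attain them.

The proofs require an error-free channel, and the dynamic results assume known model parameters. They do not determine the constants for noisy channels, for tracking at a fixed arrival rate, or for stateless tags with long sojourns.
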